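# The Scoring Gap between Bayesian Network Classifiers and Logistic Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Feelders and Ivanovs proved that a Bayesian Network Classifier (BNC) structure and its Logistic Regression (LR) specification define the same conditional distributions exactly when the graph is subperfect. We strengthen this theorem by determining how far apart the two models can be. Our measure is the largest possible difference, per record, between their conditional loglikelihood scores. With $k$ classes this gap cannot exceed $\ln k$, the difference between perfect prediction and uniform guessing.

If the graph is not subperfect and its LR specification has $D$ predictors, the gap is at least $1/(20D)$. This is optimal up to a constant factor.

Our main result is that for large sparse graphs the gap is either zero or almost maximal. For bounded degrees and cardinalities, a single violation of subperfectness makes it equal to $\ln k-D^{-(1+o(1))D}$. A gap of $\ln k-n^{-\Theta(n)}$, with $n$ attributes, holds for a much wider class of graphs of bounded in-degree. Data sets of polynomial size already give $\ln k-o(1)$.

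## 1. Introduction

Bayesian network classifiers (Friedman et al., 1997) are used to predict a class label, so conditional loglikelihood is a natural score for their structure. It has no closed-form maximizer. A convenient approach is to map the structure to a logistic regression model, whose loglikelihood is concave, and score that model instead. Roos et al. (2005) showed that the two models are equivalent for subperfect graphs. Feelders and Ivanovs removed the redundant parameters from the mapping and proved that equivalence fails for every other graph.

That theorem does not say how large the failure is. A graph with thousands of attributes may violate subperfectness at one place only, and one might expect its LR score to remain a good approximation.

We show that this expectation fails in the strongest possible way. For every large non-subperfect graph of bounded degree, there are data that the LR model fits perfectly and on which every parameter setting of the BNC scores at best negligibly above uniform guessing. We determine this remaining advantage up to a factor $1+o(1)$ in the exponent. We also give bounds for all graphs, which contain the necessity theorem of Feelders and Ivanovs.

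Section 2 fixes notation. Section 3 shows the mechanism on naive Bayes with one added V-structure. Section 4 states and proves the general results. Section 5 discusses earlier work, and section 6 concludes.

## 2. Preliminaries

### 2.1. Bayesian Networks

Let $G$ be a directed acyclic graph on $\{0,\dots,n\}$. Variable $X_i$ takes values in $\{0,\dots,d_i-1\}$, with $d_i\ge2$. The class variable is $X_0$, and $k=d_0$. The other variables are attributes. We restrict $G$ to the Markov blanket of $X_0$, and all probability tables are strictly positive.

Write $pa(i)$ and $ch(i)$ for the parents and children of $i$. For $i\in ch(0)$ put $\pi(i)=pa(i)\setminus\{0\}$, and for other attributes put $\pi(i)=\emptyset$. Let $\phi(i)=\pi(i)\cup\{i\}$. The set of conditional distributions of the class obtainable with structure $G$ is denoted $M^{BN(G)}$.

The graph is *subperfect* if any two nodes with a common child are adjacent or are both parents of $X_0$.

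### 2.2. Logistic Regression

Let $\mathcal S$ consist of all subsets of $pa(0)$ and of the sets $\phi(i)$, $i\in ch(0)$. Let $L$ be the linear space spanned by the functions of $x_S$, $S\in\mathcal S$. The LR model $M^{L(\mathcal S)}$ consists of the distributions $P(y|x)\propto e^{f_y(x)}$ with all $f_y\in L$. It contains $M^{BN(G)}$.

A *point* is a vector $x$ of attribute values, and its *support* is the set of its non-zero coordinates. Write $x'\le x$ if $x'$ arises by setting some coordinates of $x$ to zero. A point is *basic* if its support belongs to $\mathcal S$.

The indicators $I_c(x)=I(c\le x)$, with $c$ basic, form a basis of $L$. They are the predictors of Feelders and Ivanovs, including the intercept, and we denote their number by $D$. An element $g=\sum_c\beta_cI_c$ of $L$ can be prescribed arbitrarily on the basic points, and Möbius inversion gives

$$\beta_c=\sum_{c'\le c}(-1)^{|\mathrm{supp}\,c|-|\mathrm{supp}\,c'|}g(c').\tag{1}$$

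Two attributes are *neighbours* if they lie in a common member of $\mathcal S$. The *degree* of $i$ is its number of neighbours, and $nb(i)$ consists of $i$ and its neighbours. Two points are *separated* if no member of $\mathcal S$ meets both supports. Put $\Delta g(x)=g(x)-g(0)$. For $g\in L$ and pairwise separated points,

$$\Delta g(x^1+\dots+x^m)=\Delta g(x^1)+\dots+\Delta g(x^m).\tag{2}$$

Let $x^{-j}$ be $x$ with coordinate $j$ set to zero. For $g\in L$, the increment $g(x)-g(x^{-j})$ depends only on $x_{nb(j)}$. We write $e_Y$ for the indicator vector of a set $Y$ of attributes, $e_i=e_{\{i\}}$, and $\|g\|=\max_x|g(x)|$.

### 2.3. The Scoring Gap

A data set is a finite list of complete records $(x,y)$, with repetitions allowed. The *loss* of $P$ is the average of $-\ln P(y|x)$ over the records. Let $\ell_{BN}$ and $\ell_L$ be its infima over the two models. Then $0\le\ell_L\le\ell_{BN}\le\ln k$.

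**Definition 1.** The *scoring gap* $\Gamma(G)$ is the supremum of $\ell_{BN}-\ell_L$ over all data sets. The supremum over data sets with $N$ records is $\Gamma_N(G)$.

We use the following inequality twice. For $0\le\alpha\le1$,

$$\sup_v\,(\alpha v-\ln\cosh v)=\tfrac{1+\alpha}2\ln(1+\alpha)+\tfrac{1-\alpha}2\ln(1-\alpha)\le\alpha^2.\tag{3}$$

## 3. The Gap for a Single V-Structure

In this section all variables are binary and coded as $\pm1$. Take naive Bayes on the attributes $X_1,X_2,X_3,Z_0,Z_1,Z_1',\dots,Z_m,Z_m'$, where $m\ge6$. Add the arcs $X_1\to X_3\leftarrow X_2$, and write $z_0'=x_1x_2$.

Generate a record as follows. Draw a fair sign $y$ and an index $i\in\{0,\dots,m\}$, with probabilities $\mu_0=2^{-m}$ and $\mu_i=2^{i-1-m}$ for $i\ge1$. For $j<i$, let $z_j=-z_j'$ be a fair sign. Set $z_i=z_i'=y$, and set $z_j=z_j'=-y$ for $j>i$. Finally draw fair signs $x_1,x_3$ and put $x_2=x_1z_0'$. All draws are independent. The probabilities are rational, so they are the frequencies of a data set.

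Every record satisfies $\sum_j2^{m-j}(z_j+z_j')/2=y$. The left side belongs to $L$, so $\ell_L=0$.

Now let $g$ be the log odds of a BNC. It has the form

$$g=r_1(x_1)+r_2(x_2)+r_3(x_1,x_2,x_3)+\text{an affine function of the other attributes}.$$

Since $r_3(x_1,x_2,\cdot)$ is the log ratio of two distributions, it has mean zero under some distribution $q(\cdot|x_1,x_2)$.

Let $w$ and $w'$ be the coefficients of $z_0$ and $x_1x_2$ in the multilinear expansion of $g$. For $j\ge1$ we have $E[yz_j]=E[yz_j']=\mu_j-\sum_{i<j}\mu_i=0$. The monomials in $x_1,x_2,x_3$ other than $x_1x_2$ are also uncorrelated with $y$. Hence $E[yg]=2^{-m}(w+w')$.

Condition on $i=m$, which has probability $1/2$, and on $y$ and the pairs numbered $1,\dots,m-1$. Eight equally likely points remain, and on them $z_0=-x_1x_2$. The average of $x_1x_2g$ over these points is $w'-w$. If $x_3$ is weighted by $q$ instead, the average is $-w$. So one of the eight points has $|g|\ge|w+w'|/3$.

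The loss of a record is $\ln2-yg/2+\ln\cosh(g/2)$. With $v=|w+w'|/6$, inequality (3) shows that the BNC improves on $\ln 2$ by at most

$$\tfrac1{16}\left(48\cdot2^{-m}v-\ln\cosh v\right)\le144\cdot4^{-m}.$$

With 24 attributes, for example, the gap is already within $0.00014$ of $\ln2$.

## 4. Generalization to Arbitrary Graphs

**Theorem 2.** *If $G$ is subperfect, then $\Gamma(G)=0$. Otherwise*

$$\frac1{20D}\le\Gamma(G)\le\ln k-\frac1{32k^2D^{D+2}},\qquad\Gamma_N(G)\le\ln k-\frac1{2k^2N^2}.$$

The first sentence is the known equivalence result. The lower bound implies the converse, even for the closures of the two models. Our main theorem says that sparse graphs reach the upper bounds.

**Definition 3.** A structure is *$b$-bounded* if $d_i\le b$ for $0\le i\le n$ and $|S|\le b$ for all $S\in\mathcal S$. A set of attributes is *scattered* if their sets $nb(i)$ are pairwise disjoint.

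**Theorem 4.** *For every $b\ge2$ there is a constant $C$ with the following property. Let $G$ be $b$-bounded and not subperfect, and suppose that it has $C$ scattered attributes.*

*a) For every $N$ there is a data set of $N$ records with*

$$\ell_L=0,\qquad\ell_{BN}\ge\ln k-Cn^{10}\left(N^{-2}+2^{-n/8}\right).$$

*b) $\Gamma(G)=\ln k-n^{-\Theta(n)}$.*

*c) If every attribute has degree at most $b$, then*

$$\Gamma(G)=\ln k-D^{-(1+o(1))D}.$$

*The lower bounds in b) and c) are also obtained on data with $\ell_L=0$.*

Asymptotic statements refer to $n\to\infty$ and are uniform over the structures concerned. Implied constants depend only on $b$.

The hypothesis on scattered attributes is mild. The family $\mathcal S$ has at most $n$ maximal sets. So for a $b$-bounded structure $n<D\le b^bn$, and the average degree is below $b^2$. Call an attribute *light* if its degree is at most $2b^2$. At least $n/2$ attributes are light. If the maximum degree is $d_{\max}$, a greedy choice among them gives at least $n/\big(2(2b^2+1)(d_{\max}+1)\big)$ scattered attributes.

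Thus the hypothesis holds for large $n$ whenever all degrees are at most a sufficiently small constant times $n$. In particular, it is automatic in c). Section 4.5 shows that it cannot be omitted from a) and b).

The proof has the same two ingredients as section 3. We construct separable data on which all classes have nearly the same predictor means. We also make sure that a BNC cannot have large log odds anywhere without having large log odds on the data.

### 4.1. Balanced functions

Call $g$ *balanced* if

$$g=r_0(x_{pa(0)})+\sum_{i\in ch(0)}r_i(x_{\phi(i)}),$$

where $\min_{x_i}r_i\le0\le\max_{x_i}r_i$ for every $i\in ch(0)$ and every value of $x_{\pi(i)}$.

**Lemma 5.** *a) The log odds of a BNC between any two classes are balanced.*

*b) If $g$ is balanced and $y$ is a class, then $P(y'|x)\propto\exp\big(g(x)I(y'=y)\big)$ lies in the closure of $M^{BN(G)}$.*

**Proof.** a) Apply the factorization of the network. The log ratio of two distributions cannot be everywhere positive or everywhere negative.

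b) After an arbitrarily small perturbation, $\min_{x_i}r_i<0<\max_{x_i}r_i$. Then there are strictly positive distributions $q_i(\cdot|x_{\pi(i)})$ with $\sum_{x_i}q_ie^{r_i}=1$. Give $X_i$ the table $q_ie^{r_i}$ in class $y$ and $q_i$ in the other classes. Take $P(y'|x_{pa(0)})\propto\exp(r_0I(y'=y))$. □

Let $\sigma(0)=-1$ and $\sigma(v)=1$ for $v\ne0$. Define

$$h_j(x)=\sigma(x_j)\,I(x_{\pi(j)}=0)\in L.$$

**Lemma 6.** *Suppose that $G$ is not subperfect. There is a set $B\in\mathcal S$ of size one or two such that, with $\chi(x)=\prod_{i\in B}\sigma(x_i)$, the following holds. For every balanced $g$ there is a linear functional $\lambda$ on $L$ satisfying*

$$\lambda(g)=0,\qquad\lambda(\chi)=1,\qquad|\lambda(h)|\le\|h\|\quad(h\in L),$$

*and $|\lambda(h_j)|\le1/2$ whenever $nb(j)\cap B=\emptyset$.*

**Proof.** If some attribute $a$ is not adjacent to node $0$, put $B=\{a\}$ and let $T$ be the set of attributes outside $ch(0)$.

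Otherwise every attribute is a parent or a child of $0$. There are non-adjacent attributes $a,a'$, not both in $pa(0)$, with a common child. Fix a topological order, and name them so that $a$ precedes $a'$. Then $a'$ and the common child belong to $ch(0)$. Put $B=\{a,a'\}$, and let $T$ be the set of attributes up to and including $a'$.

In both cases $T$ contains $B$ and all attributes outside $ch(0)$, and $\phi(i)\subseteq T$ for $i\in T$. Moreover, $B$ is contained neither in $pa(0)$ nor in any $\phi(i)$ with $i\in T\cap ch(0)$.

For $i\notin T$ choose distributions $q_i(\cdot|x_{\pi(i)})$, not necessarily positive, under which $r_i$ has mean zero. For $v\in\{0,1\}^B$, set $x_B=v$ and $x_{T\setminus B}=0$, and draw the other attributes from the $q_i$ in topological order. Write $E_v$ for the expectation, and define

$$\lambda(h)=2^{-|B|}\sum_v\chi(v)E_vh.$$

Then $\lambda(\chi)=1$ and $|\lambda(h)|\le\|h\|$. For $i\notin T$ we have $E_vr_i=0$. Every other term of $g$ is a function of $x_T$ that ignores some member of $B$, so $\lambda$ annihilates it. Thus $\lambda(g)=0$.

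Suppose $nb(j)\cap B=\emptyset$. If $j\in T$, then $E_vh_j$ does not depend on $v$. If $j\notin T$, then $E_vh_j=\theta_jE_vI(x_{\pi(j)}=0)$, where $\theta_j\in[-1,1]$ is the mean of $\sigma$ under $q_j(\cdot|0)$. In either case the numbers $E_vh_j$ lie in an interval of length one. Hence $|\lambda(h_j)|\le1/2$. □

### 4.2. Bounds for all graphs

**Proof of Theorem 2.** For subperfect $G$ we have $M^{BN(G)}=M^{L(\mathcal S)}$ (Roos et al., 2005; Feelders & Ivanovs, Theorem 8 and section 4.4). Suppose that $G$ is not subperfect.

*Lower bound.* Give every point $x$ four records. If $\chi(x)=1$, three have class 1 and one has class 0. If $\chi(x)=-1$, reverse these numbers. The optimal log odds between the two classes are $\theta\chi\in L$, where $\theta=\ln3$. The LR model approaches the optimal loss by suppressing all other classes.

Let $g$ be the log odds of a BNC between classes 1 and 0. Put $h=g-\theta\chi$ and $\Lambda(v)=\ln(1+e^v)$. The excess loss of the BNC is at least the uniform average of

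$$\Lambda(\theta\chi+h)-\Lambda(\theta\chi)-\Lambda'(\theta\chi)h.\tag{4}$$

Lemmas 5 and 6 give $\|h\|\ge|\lambda(h)|=\theta$. By convexity, scaling $h$ down to norm $\theta$ does not increase (4). After this scaling, (4) is at least $9h^2/200$, because $\Lambda''\ge9/100$ on $[-2\theta,2\theta]$.

Take an orthonormal basis $\psi_1,\dots,\psi_D$ of $L$ for the uniform distribution. The function $\sum_i\psi_i^2$ has mean $D$ and does not depend on the basis. Permutations of the values of individual attributes preserve $L$ and act transitively on points, so this function is constant. Cauchy–Schwarz now gives $Eh^2\ge\|h\|^2/D$. The excess loss is therefore at least $9\theta^2/(200D)>1/(20D)$.

*Upper bounds.* Let $\hat E$ denote the average over a data set, and put

$$\gamma=\max_{y,c}\left|\hat E\big[(I(X_0=y)-1/k)I_c\big]\right|.$$

Each $I_c$ is a sum of at most two $\{0,1\}$-valued functions all of whose real multiples are balanced. If $\mathrm{supp}\,c\subseteq pa(0)$, use $I_c$ itself. If $\mathrm{supp}\,c\subseteq\phi(i)$ with $i\in ch(0)$, use $I_cI(x_i=0)$ and $I_cI(x_i\ne0)$.

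By Lemma 5b), the closure of $M^{BN(G)}$ therefore contains a one-parameter family through the uniform predictor along which the loss has initial slope of magnitude at least $\gamma/2$. Its second derivative is everywhere at most $1/4$. Consequently

$$\ell_{BN}\le\ln k-\gamma^2/2.\tag{5}$$

If $\gamma=0$, convexity of the LR loss gives $\ell_L=\ell_{BN}=\ln k$. Otherwise $\gamma\ge1/(kN)$. This proves the bound on $\Gamma_N$.

Now put $V=D^{D/2+1}$ and $\delta=1/(32k^2V^2)$. We must show $\ell_{BN}-\ell_L\le\ln k-\delta$, so we may assume that some LR distribution has loss below $\delta$. Call a record *good* if this distribution gives its label probability above $1/2$. The other records have total frequency below $2\delta$. Choose a class $y$ whose good records have frequency at least $(1-2\delta)/k$, and any class $y'\ne y$.

Some $g\in L$ is at least $1$ on the good records of class $y$ and at most $-1$ on those of class $y'$. These are linear inequalities for $\beta$ with entries in $\{0,\pm1\}$. On a minimal face of their solution set there is a point obtained by solving a nonsingular square subsystem and setting the other coordinates to zero. Cramer's rule and Hadamard's inequality give $|\beta_c|\le D^{D/2}$ for this point. Hence $\|g\|\le\sum_c|\beta_c|\le V$, and

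$$2\gamma V\ge\hat E\big[(I(X_0=y)-I(X_0=y'))g\big]\ge\frac{1-2\delta}k-2\delta V\ge\frac1{2k}.$$

Thus $\gamma^2/2\ge\delta$, and (5) finishes the proof. □

### 4.3. Construction of a separating function

Assume the hypotheses of Theorem 4, and take $B$ and $\chi$ from Lemma 6. Since $n\ge C$, we may assume that $n$ is large. Put

$$\kappa=b^{2b^2+1},\qquad u=10\kappa+2b+6,\qquad K=40k.$$

A light attribute lies in the support of at most $\kappa$ basic points.

Discard the at most two scattered attributes whose set $nb(i)$ meets $B$. From the others, taking those with the smallest sets $nb(i)$, select:

- a set $J$ of $4u$ attributes;
- three further attributes $j_1,j_2,j_3$, called *unit switches*;
- $b+1$ further groups of $2K$ attributes each, called *carriers*.

The members of $J$ and the unit switches are together called *switches*. Let $R$ be the union of $B$ and the sets $nb(i)$ of all selected attributes. If $C$ is large enough, then $|R|\le n/4$.

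The *pool* consists of the non-zero basic points supported on light attributes outside $R$. Its size $D'$ is at least $n/4$. In case c) all attributes are light and $|R|=O(1)$, so $D'=D-O(1)$. Each pool point is separated from all but at most $\kappa'=b(2b^2+1)\kappa$ pool points.

Our separating function will be $g^*=g_1+g_2$. The first part keeps it away from the balanced functions. The second part produces a very small non-zero value.

**The first part.** Define

$$g_1=3u\chi+\sum_{j\in J}h_j+\sum_{i=1}^3I(x_{j_i}\ne0).$$

Every basic point $c$ can be *completed* to a zero $c+e_Y$ of $g_1$, where $Y$ is a set of switches outside $\mathrm{supp}\,c$. Indeed, at least $4u-b$ members $j$ of $J$ have $nb(j)\cap\mathrm{supp}\,c=\emptyset$. Each contributes $-1$ at $c$ and $+1$ when switched to 1. The other terms have a total of magnitude at most $3u+b+1\le4u-b$. So these members of $J$ suffice, together with one unit switch if the parity requires it. Any unit switch outside $\mathrm{supp}\,c$ can serve.

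Since $u$ is even, the point $0$ has a completion $o$ supported in $J$.

**The second part.** Let $H_1,\dots,H_m$ be invertible $\{0,1\}$-matrices of orders $p_1,\dots,p_m$. After permuting rows and columns, we may assume that $w_l=(H_l^{-1})_{1,p_l}$ is an entry of $H_l^{-1}$ of largest magnitude. We require that $|w_l|\ge2$, that

$$\sum_lp_l+\kappa'\max_lp_l\le D',\tag{6}$$

and that the first and last $\lceil\log_2D\rceil$ matrices all equal

$$H=\begin{pmatrix}1&1&1&0\\0&1&0&1\\0&0&1&1\\0&0&0&1\end{pmatrix},\qquad\text{where}\quad H^{-1}=\begin{pmatrix}1&-1&-1&2\\0&1&0&-1\\0&0&1&-1\\0&0&0&1\end{pmatrix}.$$

The remaining matrices are chosen in section 4.4. Put

$$W=\max_l|w_l|,\qquad\varepsilon=\prod_l(-1/w_l),\qquad\tau=-\varepsilon/K.$$

Choose distinct *chain points* $c_{l,i}$, for $l\le m$ and $i\le p_l$, and one more, $c_{m+1,1}$. Take $c_{1,1}=e_{j_1}$ and all others from the pool. For each $l$, the points $c_{l,1},\dots,c_{l,p_l},c_{l+1,1}$ must be pairwise separated. By (6), a greedy choice succeeds. All chain points are separated from $o$. Define

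$$z_{l,i}=o+\sum_{i'}(H_l)_{i,i'}\,c_{l,i'}+I(i=p_l)\,c_{l+1,1},\qquad z^*=o+c_{m+1,1}.$$

For $g\in L$ write

$$\xi_{l,i}=\Delta g(c_{l,i}),\qquad s_l=\xi_{l,1},\qquad\rho_{l,i}=g(z_{l,i})-g(o).$$

By (2), the vector $\rho_l$ equals $H_l\xi_l$ with $s_{l+1}$ added to its last entry. Solving gives

$$\xi_{l,i}=(H_l^{-1}\rho_l)_i-(H_l^{-1})_{i,p_l}s_{l+1},\qquad s_{l+1}=-\frac{s_l}{w_l}+\sum_i\frac{(H_l^{-1})_{1,i}}{w_l}\rho_{l,i}.\tag{7}$$

Iterating the second equation, we obtain coefficients $\omega_{l,i}$, independent of $g$, such that

$$s_{m+1}=\varepsilon s_1+\sum_{l,i}\omega_{l,i}\rho_{l,i},\qquad\sum_{l,i}|\omega_{l,i}|\le9.\tag{8}$$

To see the bound, note that $|\omega_{l,i}|\le2^{l-m}$. The last $\lceil\log_2D\rceil$ matrices contribute at most $8$, and the others at most $\sum_lp_l/D\le1$.

Let $\xi^*$ be the solution of (7) with $s_1=1$ and $\rho=0$. It satisfies $\xi^*_{m+1,1}=\varepsilon$ and $|\xi^*_{l,i}|\le|\xi^*_{l,1}|\le2^{1-l}$. The same count, now using the first matrices, shows that its entries have total magnitude at most $10$.

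Define $g_2\in L$ by its values on the basic points. Put $g_2(c_{l,i})=\xi^*_{l,i}$ at every chain point except $c_{1,1}$, put $g_2(e_i)=\tau$ for every carrier $i$, and put $g_2=0$ at all other basic points.

By (1), $g_2$ does not depend on the switches. It also vanishes at every point supported in the union of their sets $nb(j)$. Using (1) again and $|\varepsilon|\le1/D$,

$$\|g_2\|\le\sum_{c'\text{ basic}}|g_2(c')|\cdot\#\{c\text{ basic}:c\ge c'\}\le10\kappa+2(b+1).$$

Thus $g^*=g_1+g_2$ has norm $O(1)$, and every functional of Lemma 6 satisfies

$$\lambda(g^*)\ge3u-2u-3-(10\kappa+2b+2)=1.\tag{9}$$

Also, $\Delta g^*(c_{l,i})=\xi^*_{l,i}$ at every chain point, and $\Delta g^*(e_i)=\tau$ for every carrier.

**Test points.** We use four kinds of test points, $O(D)$ in total.

1. Let $c$ be a basic point whose support contains a switch $j$, so that $\mathrm{supp}\,c\subseteq nb(j)$. The increment $g_1(c)-g_1(c^{-j})$ is $0$ or $2$ if $j\in J$, and $1$ otherwise. Choose a set $U$ of that many unit switches other than $j$, taking $U=\{j_1\}$ if $c$ is $e_{j_2}$ or $e_{j_3}$. At least one unit switch lies outside $U\cup\{j\}$, so $c$ has a completion $c+e_Y$ with $Y\cap U=\emptyset$. Include both $c+e_Y$ and $c^{-j}+e_U+e_Y$.
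2. Include a completion of every basic point that has no switch in its support, is not a chain point, and is not $e_i$ for a carrier $i$. For the point $0$, use $o$.
3. Include all points $z_{l,i}$.
4. Include $z^*+e_Y$ for every $K$-element subset $Y$ of every group of carriers.

The function $g^*$ vanishes at every test point. For the first two kinds, $g_1$ and $g_2$ vanish separately. For the third kind, $\rho=0$. For the fourth, the value is $\varepsilon+K\tau=0$.

**Lemma 7.** *If $g$ is balanced and $|g|\le\eta$ at all test points, then $\|g\|=O(D^3W\eta)$.*

**Proof.** Put $t=\Delta g(e_{j_1})$ and $f=g-tg^*$. Then $|f|\le\eta$ at the test points, and $\Delta f(e_{j_1})=0$.

An increment at $j$ depends only on $x_{nb(j)}$, and the switches are scattered. So each pair of the first kind gives

$$\Big|f(c)-f(c^{-j})-\sum_{i\in U}\Delta f(e_i)\Big|\le2\eta.$$

Taking $c=e_{j_2}$ and $c=e_{j_3}$ bounds their increments by $2\eta$. It follows that $|f(c)-f(c^{-j})|\le6\eta$ for every basic point $c$ and switch $j$. By (1), each coefficient of $f$ that involves a switch is $O(\eta)$.

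Delete those terms, and call the result $f'$. Then $\|f-f'\|=O(D\eta)$, and $f'$ does not depend on the switches. At all test points, $|f'|\le\eta'$ for some $\eta'=O(D\eta)$. We now bound $f'$ on the basic points.

The second kind gives $|f'(c)|\le\eta'$ for the points $c$ concerned, including $0$.

The third kind gives $|\rho_{l,i}|\le2\eta'$ for $f'$, and $s_1=0$. By (7), $|s_{l+1}|\le|s_l|/2+2D\eta'$, so all $|s_l|\le4D\eta'$. The first equation of (7) then gives $|\xi_{l,i}|\le6DW\eta'$.

For the fourth kind, compare two sets $Y$ that differ by one exchange. This shows that the numbers $\Delta f'(e_i)$ within a group differ by at most $2\eta'$. The sum of any $K$ of them has magnitude at most $|s_{m+1}|+2\eta'$, so each is $O(D\eta')$.

Thus $f'=O(DW\eta')$ at all basic points without a switch, and hence at all basic points. Equation (1) yields $\|f\|=O(D^3W\eta)$.

Finally, apply Lemma 6 to $g$. From $0=t\lambda(g^*)+\lambda(f)$ and (9) we get $|t|\le\|f\|$. Therefore $\|g\|\le(1+\|g^*\|)\|f\|=O(D^3W\eta)$. □

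### 4.4. Construction of the data

We write $\nu(g)$ for the mean of $g$ under a distribution $\nu$.

**Lemma 8.** *There are distributions $\nu_0,\dots,\nu_{k-1}$, each supported on $O(D)$ points, such that*

*a) $g^*=y\tau$ on the support of $\nu_y$;*

*b) $\nu_0$ gives every test point probability $\Omega(1/D)$;*

*c) $\nu_y(g)-\nu_0(g)=y\tau\,\Delta g(e_{j_1})$ for all $g\in L$.*

**Proof.** Fix a group $Q$ of carriers. Form a list consisting of $z^*$ and those test points of the first three kinds that are separated from $e_Q$. The list includes $o$ and all points of the first and third kinds. The point $z^*$ is separated from $e_Q$ as well.

Assign weight $k/K$ to $z^*$, weight $k|\omega_{l,i}|/K$ to $z_{l,i}$, and weight $10k/K$ to $o$. By (8), the total is at most $20k/K=1/2$. Spread the remaining weight evenly over the list, and call the resulting distribution $q_0$.

Obtain $q_y$ from $q_0$ by adding

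$$-\frac yK\ \text{ at }z^*,\qquad\frac yK\,\omega_{l,i}\ \text{ at }z_{l,i},\qquad\frac yK\Big(1-\sum_{l,i}\omega_{l,i}\Big)\ \text{ at }o.$$

These changes sum to zero and leave all weights non-negative.

To sample from $\nu_y^Q$, draw $z$ from $q_y$ and return $z+e_Y$. Here $Y$ is a uniformly random subset of $Q$, of size $K+y$ if $z=z^*$ and of size $y$ otherwise. Property a) for $\nu_y^Q$ follows from (2).

Let $\bar\xi$ be the average of $\Delta g(e_i)$ over $i\in Q$. By (2),

$$\nu_y^Q(g)=\sum_zq_y(z)g(z)+\big(y+Kq_y(z^*)\big)\bar\xi.$$

The coefficient of $\bar\xi$ does not depend on $y$. Since $g(z^*)=g(o)+s_{m+1}$, equation (8) gives

$$\nu_y^Q(g)-\nu_0^Q(g)=\frac yK\Big(\sum_{l,i}\omega_{l,i}\rho_{l,i}-s_{m+1}\Big)=y\tau s_1.$$

Let $\nu_y$ be the average of $\nu_y^Q$ over the $b+1$ groups. Properties a) and c) are preserved.

The support of a basic point meets $nb(i)$ for at most $b$ carriers $i$. Hence every test point of the second kind appears in at least one list. Each list has $O(D)$ entries, and $K=O(1)$. This proves b) and the bound on the supports. □

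**Lemma 9.** *For every $N$ there is a data set of $N$ records with $\ell_L=0$ and*

$$\ln k-\ell_{BN}=O\big(D^{10}W^2(\varepsilon^2+N^{-2})\big).$$

**Proof.** Put $\mu(x,y)=\nu_y(x)/k$. Round each $N\mu(x,y)$ up or down so that the counts sum to $N$. By Lemma 8a), the function $2yg^*/\tau-y^2\in L$ is uniquely maximized over $y$ at the correct label of every record. Taking large multiples gives $\ell_L=0$.

Consider any BNC. Put $f_y=\ln P(y|\cdot)$, $\bar f=\frac1k\sum_yf_y$ and $F=\max_{y,y'}\|f_y-f_{y'}\|$. The functions $f_y-\bar f$ lie in $L$ and have norm at most $F$. The loss of a record is

$$\ln k-(f_y-\bar f)(x)+\Psi(x),\qquad\Psi=\ln\Big(\frac1k\sum_{y'}e^{f_{y'}}\Big)-\bar f.$$

We bound the last two terms in turn. Since $\sum_y(f_y-\bar f)=0$, Lemma 8c) shows that the mean of $f_y-\bar f$ under $\mu$ is at most $k|\tau|F\le|\varepsilon|F$. Rounding changes this mean by $O(DF/N)$.

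For any two distinct classes, concavity of the logarithm gives

$$\Psi\ge\frac2k\ln\cosh\frac{f_y-f_{y'}}2\ge0.$$

By Lemmas 5 and 7, some test point has $|f_y-f_{y'}|=\Omega(F/(D^3W))$ for some pair of classes. By Lemma 8b), that point has frequency $\Omega(1/D)$ once $N/D$ exceeds a constant.

So there is a constant $C_1\ge1$ such that, for $N\ge C_1D$, the BNC improves on the loss $\ln k$ by at most

$$\Big(|\varepsilon|+\frac{C_1D}N\Big)F-\frac1{C_1D}\ln\cosh\frac F{C_1D^3W}.$$

Put $\alpha=C_1^2D^4W(|\varepsilon|+C_1D/N)$. If $\alpha\le1$, then $N\ge C_1D$, and (3) bounds the displayed expression by $\alpha^2$. If $\alpha>1$, the improvement is at most $\ln k\le\alpha^2\ln k$. Both cases give the claim. □

We need one result about matrices.

**Theorem 10** (Alon & Vu, 1997). *The largest magnitude of an entry of the inverse of an invertible $p\times p$ matrix with entries in $\{0,1\}$ is $p^{(1/2+o(1))p}$.*

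**Proof of Theorem 4.** For a), take $m=\lfloor D'/4\rfloor-\kappa'$ copies of $H$. Then (6) holds, $W=2$, and $\varepsilon^2=4^{-m}=O(2^{-n/8})$. Apply Lemma 9 and $D=O(n)$.

For b) and c), let $p=\lfloor D'/\ln D'\rfloor$. Between the required copies of $H$, insert as many copies of an extremal matrix of order $p$ from Theorem 10 as (6) permits. Their orders sum to $(1-o(1))D'$. Hence

$$W=e^{O(D')},\qquad|\varepsilon|\le(D')^{-(1/2-o(1))D'}.$$

With $N\ge1/|\varepsilon|$, Lemma 9 gives data with $\ell_L=0$ and

$$\ln k-\ell_{BN}\le(D')^{-(1-o(1))D'}.$$

In general $D'\ge n/4$, and in case c) $D'=D-O(1)$. The matching upper bounds on $\Gamma(G)$ follow from Theorem 2. □

### 4.5. Graphs with a superparent

The next result shows that the lower bound of Theorem 2 has the right order. It also shows that bounded in-degree alone does not suffice in Theorem 4.

**Theorem 11.** *Let all variables be binary, let $n\ge2$, and let $G$ have the arcs $0\to j$ and $1\to j$ for $2\le j\le n$. Then $G$ is $2$-bounded and not subperfect, $D=2n$, and $\Gamma(G)\le(2\ln2)/D$.*

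**Proof.** Nodes $0$ and $1$ violate subperfectness. The space $L$ consists of the functions that are affine in $x_2,\dots,x_n$ for each value of $x_1$, so $D=2n$.

Suppose first that every possible record occurs. Then the LR loss has a minimizer, with log odds $g$. Fix $x_1$, and let $E$ denote the average over the records with that value.

If $\min g\le0\le\max g$ for this value of $x_1$, leave $g$ unchanged. Otherwise take an $E$-orthonormal basis $\psi_1,\dots,\psi_n$ of the space $\{f/g:f\text{ affine}\}$. Let $x^*$ maximize $\sum_i\psi_i^2$. The maximum is at least $n$, so

$$\psi=\frac{\sum_i\psi_i(x^*)\psi_i}{\sum_i\psi_i(x^*)^2}$$

satisfies $\psi(x^*)=1$, $|\psi|\le1$ and $E\psi^2\le1/n$.

Replace $g$ by the affine function $(1-\psi)g$, which vanishes at $x^*$. The first-order change in loss is zero by optimality. The function $\Lambda''$ is even and decreasing on $[0,\infty)$, and $1-t\psi\ge1-t$. So the increase in loss is

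$$E\Big[\psi^2g^2\int_0^1(1-t)\Lambda''\big((1-t\psi)g\big)\,dt\Big]\le E\psi^2\int_0^\infty v\Lambda''(v)\,dv\le\frac{\ln2}n.$$

For each $x_1$, the resulting affine function vanishes at some $(t_2,\dots,t_n)\in[0,1]^{n-1}$. It therefore has the form $\sum_{j\ge2}a_j(x_j-t_j)$, where $a_j$ and $t_j$ depend on $x_1$. This function is balanced, so Lemma 5b) gives $\ell_{BN}\le\ell_L+(\ln2)/n$.

For arbitrary data, take $M$ copies of the data set and add one copy of every possible record. As $M\to\infty$, the new LR infimum is at most $\ell_L+o(1)$. Since losses are non-negative, the new BNC infimum is at least $(1-o(1))\ell_{BN}$. The bound follows. □

## 5. Related Work

Wettig et al. (2003) and Roos et al. (2005) established the sufficient graph condition for equivalence with logistic regression. Roos et al. also showed that non-global local maxima can occur without it.

The closest result to ours is that of Feelders and Ivanovs, who proved that the condition is necessary. Their proof shows that one LR coefficient of a BNC is confined to an interval determined by other coefficients. Lemma 6 expresses this obstruction as a bounded linear functional. Theorems 2 and 4 measure its effect on the score, which they do not bound. We know of no earlier determination of this gap.

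Guo et al. (2005) meet the same normalization constraints in maximum margin training. Their relaxation is exact for suitable graphs and is used as an approximation for the others. Ling and Zhang (2002) and Varando et al. (2015) study which decision functions a BNC can represent, and the use of a parity function such as $\chi$ as a witness is familiar from that literature. Montúfar et al. (2015) bound worst-case divergences for another conditional model, the conditional restricted Boltzmann machine.

Several of our tools come from threshold logic. The distribution in section 3 adapts the standard argument that comparing binary numbers requires large weights. The determinant bound in section 4.2 is that of Muroga et al. (1961). The matrices of Alon and Vu (1997) extend a construction of Håstad (1994). The estimates involving $\sum_i\psi_i^2$ are standard in optimal design (Kiefer & Wolfowitz, 1960).

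## 6. Conclusion

We have given a quantitative form of the equivalence theorem for Bayesian network classifiers and logistic regression. Every non-subperfect graph has a scoring gap of order at least $1/D$, and this order is attained. For large graphs of bounded degree, any violation of subperfectness makes the gap $\ln k-D^{-(1+o(1))D}$. A structure search that uses LR scores therefore has no useful worst-case guarantee once it admits even one such violation.

These results concern conditional loglikelihood on worst-case data. They do not determine the gap for typical data or for misclassification rate.

## References

Alon, N., & Vu, V. H. (1997). Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs. *Journal of Combinatorial Theory, Series A*, 79, 133–160.

Feelders, A., & Ivanovs, J. Discriminative structure learning of Bayesian network classifiers through logistic regression.

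Friedman, N., Geiger, D., & Goldszmidt, M. (1997). Bayesian network classifiers. *Machine Learning*, 29, 131–163.

Guo, Y., Wilkinson, D., & Schuurmans, D. (2005). Maximum margin Bayesian networks. *Proceedings of the Conference on Uncertainty in Artificial Intelligence*.

Håstad, J. (1994). On the size of weights for threshold gates. *SIAM Journal on Discrete Mathematics*, 7, 484–492.

Kiefer, J., & Wolfowitz, J. (1960). The equivalence of two extremum problems. *Canadian Journal of Mathematics*, 12, 363–366.

Ling, C. X., & Zhang, H. (2002). The representational power of discrete Bayesian networks. *Journal of Machine Learning Research*, 3, 709–721.

Montúfar, G., Ay, N., & Ghazi-Zahedi, K. (2015). Geometry and expressive power of conditional restricted Boltzmann machines. *Journal of Machine Learning Research*, 16, 2405–2436.

Muroga, S., Toda, I., & Takasu, S. (1961). Theory of majority decision elements. *Journal of the Franklin Institute*, 271, 376–418.

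Roos, T., Wettig, H., Grünwald, P., Myllymäki, P., & Tirri, H. (2005). On discriminative Bayesian network classifiers and logistic regression. *Machine Learning*, 59, 267–296.

Varando, G., Bielza, C., & Larrañaga, P. (2015). Decision boundary for discrete Bayesian network classifiers. *Journal of Machine Learning Research*, 16, 2725–2749.

Wettig, H., Grünwald, P., Roos, T., Myllymäki, P., & Tirri, H. (2003). When discriminative learning of Bayesian network parameters is easy. *Proceedings of the International Joint Conference on Artificial Intelligence*.
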